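\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\tr}{tr}

\title{Approximating the criticality of every node of a network\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node is critical when its removal leaves a network with small algebraic connectivity. Testing the nodes one by one takes at least quadratic time, so large networks are usually treated by first-order scores or continuum relaxations. We give a randomized algorithm that, for any connected undirected graph with $n$ nodes, $m$ edges and weights in $[1,W]$, computes the algebraic connectivities of all $n$ node-deleted subgraphs to relative error $\eps$ in total time $m(\log(nW)/\eps)^{O(1)}$. No assumption is made on degrees, spectral gaps or geometry. With a further factor polynomial in $k$, it finds a ball of given radius in a spatial network of fixed dimension whose removal is globally optimal up to a factor $1+\eps$, provided such balls contain at most $k$ nodes. Under a spectral gap condition, and for a delocalized Fiedler vector, it also finds a node whose \emph{loss} of connectivity is nearly the largest, however small that loss is. The proof rests on a structural fact: in every graph, the changes that the node deletions cause in the resolvent of the Laplacian are nearly orthogonal, apart from a bounded number of directions per node. Finally, we show that a polylogarithmic dependence on $1/\eps$ would yield triangle counting in nearly linear time.
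\end{abstract}

\section{Introduction}

To protect a network against failures, one must first know where it is weakest. A standard measure of weakness uses the algebraic connectivity $\lambda_2$, the second smallest Laplacian eigenvalue~\cite{Fie}. It vanishes exactly for disconnected graphs, and it sets the speed of Laplacian consensus. The most critical node is the one whose removal leaves the smallest $\lambda_2$.

A single value of $\lambda_2$ can be approximated in nearly linear time~\cite{ST}. An exhaustive search therefore costs about $nm$ operations on a graph with $n$ nodes and $m$ edges, which is too much for large networks. Krishnan and Mart\'inez~\cite{KM} avoid the search by replacing a spatial network with a domain and the failed nodes with a ball, which they move by a gradient dynamics. This targets a local optimum of a limiting model. We show that the search can be carried out on the graph itself, at nearly the cost of one eigenvalue computation.

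\textit{Literature review.} Kirkland~\cite{Kir} studied the algebraic connectivities of node-deleted subgraphs as a notion of centrality. Scalable methods rank nodes by scores derived from the Fiedler vector~\cite{WM,CH} or from the spectra of neighborhoods~\cite{WZ}; see~\cite{Fre} for a survey. They do not guarantee an approximation of the remaining connectivity on general graphs. For the continuum problem, expansions of Neumann eigenvalues in domains with small holes are proved in~\cite{FLO}. The nodes whose removal makes $\lambda_2$ zero are the articulation points, which can be found in linear time~\cite{HT}.

The closest algorithmic work concerns effective resistances. These can be approximated for all edges at once by random projection~\cite{SS} or by recursive Schur complements~\cite{DKPRS}. Li and Zhang~\cite{LZ} used such tools to estimate, in nearly linear time, how the Kirchhoff index changes when an edge or the edges at a node are attenuated. That index is a trace, so a few random vectors chosen in advance serve for all deletions. An extreme eigenvalue needs a different, unknown test vector for each deletion, and a node of high degree causes a perturbation of high rank. We know of no earlier algorithm that approximates all node-deleted values of $\lambda_2$ on general sparse graphs in subquadratic time.

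\textit{Statement of Contributions.} Our main result, Theorem~\ref{thm:main}, approximates all these values to relative error $\eps$ in randomized time $m(\log(nW)/\eps)^{O(1)}$, for any connected undirected graph with weights in $[1,W]$. It also treats lists of node sets, at an extra cost polynomial in their size and linear in their overlap. This gives a global approximation scheme for the graph version of the hole-placement problem of~\cite{KM}, in nearly linear time when holes contain polylogarithmically many nodes. Theorem~\ref{thm:loss} resolves the small losses expected in large spatial networks, under a quantitative form of the simplicity assumption made in~\cite{KM}. We also construct short edge labels from which the damage done by any set with few incident edges can be estimated, and we prove two hardness results.

Two ingredients are new. The first is the near-orthogonality of node deletions (Lemma~\ref{lem:orth} and Proposition~\ref{prop:factor}). It uses Foster's identity~\cite{Fos} in a halving scheme, in the spirit of tree contraction~\cite{MR} and of the elimination argument in~\cite{SRS}. The second is a method for computing the leading eigenvalues of all diagonal blocks of an implicit matrix with this structure (Proposition~\ref{prop:blocks}). It builds on the random-sign estimator for diagonals~\cite{BKS}.

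\textit{Organization.} Sections~\ref{sec:not} and~\ref{sec:pre} fix notation and state the cited tools. Section~\ref{sec:prob} poses the problem, and Section~\ref{sec:main} develops the algorithm. Section~\ref{sec:ex} gives examples and lower bounds, and Section~\ref{sec:con} lists open questions. All proofs are in the Appendix.

\section{Notation}\label{sec:not}

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge 6$ nodes, $m$ edges and weights in $[1,W]$. Its Laplacian $L(G)$ has eigenvalues $0=\lambda_1(G)\le\lambda_2(G)\le\cdots$. For $S\subset V$, the graph induced on $V\setminus S$ is $G\setminus S$, and $E_S$ is the set of edges meeting $S$.

We write $\one$ for the vector of ones, $e_a$ for a coordinate vector, $u_S$ for a restriction and $K[T]$ for a principal submatrix. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For $K\succeq0$, $\sigma_j(K)$ is the $j$th largest eigenvalue, taken to be zero if $j$ exceeds the order of $K$. The relation $K\approx_\delta K'$ means $e^{-\delta}K'\preceq K\preceq e^{\delta}K'$.

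For $K\succ0$, the Schur complement $\Sc(K,T)=(K^{-1}[T])^{-1}$ is the quadratic form obtained by minimizing over the variables outside $T$. It is monotone in $K$, and it may be taken in stages.

Running times count real arithmetic operations. ``With high probability'' means with probability at least $1-n^{-c}$, for any prescribed constant $c$. All randomized statements are meant in this sense unless a probability is given.

\section{Preliminaries}\label{sec:pre}

A \emph{network matrix} is a positive definite sum of \emph{links}, that is, of terms $c_{ab}(e_a-e_b)(e_a-e_b)^\top$ and $c_ae_ae_a^\top$ with nonnegative conductances $c_{ab},c_a$. Its inverse is entrywise nonnegative, and its Schur complements are network matrices. We use the following results. Here ``polylog'' is a fixed power of the logarithm of the size, the condition number and $n$.

\begin{itemize}
\item[(P1)] For a network matrix $K$ with $s$ nonzero entries, one can build and apply a symmetric linear operator $\approx_\eta K^{-1}$ in time $s\log(1/\eta)\cdot$polylog. A unit vector $\phi\perp\one$ with $\phi^\top L(G)\phi\le(1+\eps)\lambda_2(G)$ can be found in time $m\eps^{-1}\cdot$polylog~\cite{ST}.

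\item[(P2)] For such $K$ and an index set $T$, a network matrix $\approx_\delta\Sc(K,T)$ with $|T|\delta^{-2}\cdot$polylog links can be found in time $s\delta^{-2}\cdot$polylog. This is the approximate Schur complement of~\cite{DKPRS}, with the ground kept as a terminal.

\item[(P3)] For $K\succeq0$ of order $D$, subspace iteration with $O(\rho\log D)$ products by $K$ yields, with probability $0.99$, an orthogonal projector $P$ of rank at most $\rho$ with $\|(I-P)K\|\le2\sigma_{\rho+1}(K)$~\cite{MM}. The power method finds a number in $[\|K\|/2,\|K\|]$ with polylog products.

\item[(P4)] Each of the following fails with probability at most $\eta$.
\begin{itemize}
\item[(a)] A scaled Gaussian matrix with $O(\delta^{-2}(p+\log(1/\eta)))$ rows preserves squared norms on a given $p$-dimensional subspace to within $1\pm\delta$~\cite{Woo}.
\item[(b)] For $K\succeq0$ of order $D$, the mean of $\xi^\top K\xi$ over $O(\log(D/\eta))$ random sign vectors is within a factor $2$ of $\tr K$~\cite{AT}.
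\item[(c)] A sum of vectors $a_j\in\real^D$ with independent random signs has squared norm $O(\log(D/\eta)\sum_j\|a_j\|^2)$~\cite{Tro}.
\item[(d)] The mean of $O(\delta^{-2}\log(D/\eta))$ independent copies of a random symmetric matrix of order $D$ and norm at most $1$ is within $\delta$ of its expectation~\cite{Tro}.
\end{itemize}
\end{itemize}

A connected graph with at most $n$ nodes and weights at least $1$ has $\lambda_2\ge4/n^2$~\cite{Moh}. Moreover, if $\phi\perp\one$ is a unit vector and $|S|\le n/2$, then
\begin{equation}\label{eq:var}
\min_{c\in\real}\|\phi_{V\setminus S}-c\one\|^2=1-\|\phi_S\|^2-\frac{(\one^\top\phi_S)^2}{n-|S|}\ge1-2\|\phi_S\|^2 .
\end{equation}

\begin{remark}\longthmtitle{Accuracy of the linear solves}\label{rem:solve}
Every network matrix inverted below has its spectrum between $(nW)^{-O(1)}$ and $(nW)^{O(1)}$. We replace each inverse by the fixed linear operator in (P1), with $\eta=(nW/\eps)^{-c}$ for a large constant $c$. The iterative procedures are run on the operators so obtained, whose norm bounds and eigenvalues differ negligibly from the exact ones. We therefore write the solves as exact.
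\end{remark}

\section{Problem Formulation}\label{sec:prob}

We are given a list $\F$ of possible failures. Each is a nonempty set of at most $k\le n/2$ nodes, and each node lies in at most $b$ of them. The task is to estimate $\lambda_2(G\setminus S)$ for every $S\in\F$, and hence to approximate
\[
\min_{S\in\F}\lambda_2(G\setminus S).
\]
For the most critical node, $\F$ consists of the singletons and $k=b=1$. For the \emph{hole-placement problem}, the nodes have positions in $\real^d$, and $\F$ consists of all nonempty sets cut out by open balls of a given radius.

We also consider the \emph{loss} $\ell_S=\lambda_2(G)-\lambda_2(G\setminus S)$, which may be negative.

\begin{remark}\longthmtitle{Two scales of accuracy}
A relative approximation of $\lambda_2(G\setminus S)$ detects and ranks the failures that do substantial damage. In a large homogeneous spatial network, one expects every single node to have a loss of order $\lambda_2(G)/n$. Ranking the nodes then requires an approximation of the loss itself. We treat both scales.
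\end{remark}

\section{Simultaneous evaluation of all failures}\label{sec:main}

We reduce the problem to the eigenvalues of the diagonal blocks of one implicit matrix, show that the blocks interact weakly, and then compute these eigenvalues together. Until Section~\ref{sec:id}, the sets in $\F$ are disjoint.

\subsection{A threshold test}

Fix a threshold $\lambda\in[n^{-2},\lambda_2(G)]$ and divide all weights by $\lambda$. Write the rescaled Laplacian as $L=B^\top B$, where $B$ is the weighted incidence matrix, and let $B_S$ consist of the rows indexed by $E_S$. Set
\[
A=I+L,\qquad A_S=A-B_S^\top B_S,\qquad C=I-BA^{-1}B^\top=(I+BB^\top)^{-1},
\]
and $C_S=C[E_S]$. By the Woodbury identity, the change of the resolvent is
\begin{equation}\label{eq:wood}
\Delta_S:=A_S^{-1}-A^{-1}=A^{-1}B_S^\top C_S^{-1}B_SA^{-1},\qquad C_S^{-1}=I+B_SA_S^{-1}B_S^\top .
\end{equation}
Note that $0\preceq\Delta_S\preceq I$ and $\Delta_S\one=0$. The next lemma is a stable form of the Birman--Schwinger principle.

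\begin{lemma}\longthmtitle{Threshold test}\label{lem:test}
Suppose $\lambda\le(1-\eps)\lambda_2(G)$. On $\one^\perp$, the operator $\Gamma=(\frac12I-A^{-1})^{-1}$ satisfies $0\prec\Gamma\preceq(4/\eps)I$. Let $\beta_S=\sigma_{|S|+1}(\Gamma^{1/2}\Delta_S\Gamma^{1/2})$. For $0<\delta<1$,
\[
\beta_S\ge1-\delta\ \Rightarrow\ \lambda_2(G\setminus S)\le\tfrac{1+\delta}{1-\delta}\lambda,\qquad
\beta_S\le1+\delta\ \Rightarrow\ \lambda_2(G\setminus S)\ge\tfrac{1-\delta}{1+\delta}\lambda .
\]
\end{lemma}

\subsection{Near-orthogonality of node deletions}

If every $\Delta_S$ had small rank, a random projection would give all $\beta_S$. If $\sum_S\Delta_S$ had small norm, we could work on all failures at once with little interference. Neither holds in general. We show that each $\Delta_S$ splits into a part of the first kind and a part of the second.

For a subfamily $\mathcal A\subset\F$, let $T$ be the union of its sets and $U=V\setminus T$. Let $R$ be the inverse of $A[U]$, padded with zeros, and put
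\[
H=I-BRB^\top,\qquad H_S=H[E_S].
\]
Thus $H$ is the analogue of $C$ when all nodes of $T$ are grounded. Since $R\preceq A^{-1}$, we have $H\succeq C$.

\begin{lemma}\longthmtitle{Grounding the candidate nodes}\label{lem:orth}
For every subfamily $\mathcal A$,
\begin{align}
\sum_{S\in\mathcal A}A^{-1}B_S^\top H_S^{-1}B_SA^{-1}&\preceq2I,\label{eq:bessel}\\
\sum_{S\in\mathcal A}\tr\big(I-H_S^{-1}C_S\big)&\le2|T| .\label{eq:foster}
\end{align}
\end{lemma}

By~\eqref{eq:bessel}, the grounded deletions are nearly orthogonal. By~\eqref{eq:foster}, for half of the sets, grounding matters in only $O(k)$ directions. We set these sets aside and repeat with the others, which leads to the following result.

\begin{proposition}\longthmtitle{Structure of node deletions}\label{prop:factor}
Let $0<\delta\le1/2$. In time $m(k\log(nW)/\delta)^{O(1)}$ one can construct implicit matrices $X_S$, and orthonormal bases for the ranges of orthogonal projectors $P_S$ of rank at most $8k$, such that
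\[
X_SX_S^\top\approx_\delta\Delta_S\quad(S\in\F),\qquad
\sum_{S\in\F}X_S(I-P_S)X_S^\top\preceq O(\log n)\,I .
\]
The same time bound covers one product by the concatenation $[X_S]_{S\in\F}$ or by its transpose.
\end{proposition}

\subsection{Eigenvalues of all diagonal blocks}

The next two results do not involve graphs. Let $X=[X_1\cdots X_q]$ have at most $D$ rows and columns, where $D\ge n$, and let $M_i=X_i^\top X_i$. Suppose that orthogonal projectors $P_i$ of rank at most $\rho$ are given by orthonormal bases, and that
\begin{equation}\label{eq:hyp}
\|X_i\|\le1\quad\text{for all }i,\qquad\sum_iX_i(I-P_i)X_i^\top\preceq I .
\end{equation}
A \emph{pass} is one product by $X$ or $X^\top$ together with $O(D)$ further operations.

\begin{lemma}\longthmtitle{Simultaneous products}\label{lem:prod}
Given vectors $y_1,\dots,y_q$, one can find in $(\rho\log D/\delta)^{O(1)}$ passes vectors $z_i$ with $\|z_i-M_iy_i\|\le\delta\|y_i\|$ for every $i$.
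\end{lemma}

\begin{proposition}\longthmtitle{Simultaneous eigenvalues}\label{prop:blocks}
Given $j\ge1$, one can estimate $\sigma_1(M_i),\dots,\sigma_j(M_i)$ for every $i$, with additive error $\delta$, in $(j\rho\log D/\delta)^{O(1)}$ passes.
\end{proposition}

\subsection{Identification of the critical nodes}\label{sec:id}

The sets in $\F$ may now overlap, as in Section~\ref{sec:prob}. The algorithm splits $\F$ into subfamilies of disjoint sets. For each of them it runs through a geometric sequence of thresholds, applying Proposition~\ref{prop:factor}, Proposition~\ref{prop:blocks} and Lemma~\ref{lem:test} in turn.

\begin{theorem}\longthmtitle{All failures in nearly linear time}\label{thm:main}
There is a randomized algorithm that, given $G$, $\F$ and $\eps\in(0,1)$, runs in time $mb\,(k\log(nW)/\eps)^{O(1)}$ and, with high probability, returns numbers $\hat\lambda_S$ with
\[
|\hat\lambda_S-\lambda_2(G\setminus S)|\le\eps\,\lambda_2(G\setminus S)\qquad\text{for all }S\in\F .
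\]
In particular, all $n$ values $\lambda_2(G\setminus\{v\})$ are approximated in total time $m(\log(nW)/\eps)^{O(1)}$.
\end{theorem}

\begin{remark}\longthmtitle{Implication of Theorem~\ref{thm:main}}
The error is relative to the connectivity that remains. The algorithm thus returns zero exactly at the articulation points, and it stays accurate for nodes whose removal nearly disconnects the graph. It also covers nodes whose removal increases $\lambda_2$.
\end{remark}

To resolve small losses, we use a quantitative graph version of~\cite[Assumption~1]{KM}.

\begin{assumption}\longthmtitle{Isolated second eigenvalue}\label{ass:gap}
A number $\gamma\in(0,1)$ is given such that $\lambda_3(G)$ and all $\lambda_3(G\setminus S)$, $S\in\F$, are at least $(1+\gamma)\lambda_2(G)$.
\end{assumption}

\begin{theorem}\longthmtitle{Accuracy relative to the loss}\label{thm:loss}
Under Assumption~\ref{ass:gap}, let $\psi$ be the unit Fiedler vector of $G$. In time $mb\,(k\log(nW)/(\eps\gamma))^{O(1)}$ one can compute, with high probability, numbers $\hat\ell_S$ with
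\[
|\hat\ell_S-\ell_S|\le\eps\Big(|\ell_S|+\lambda_2(G)\big(\|\psi_S\|^2+\tfrac1n\big)\Big)\qquad\text{for all }S\in\F .
\]
\end{theorem}

\begin{corollary}\longthmtitle{Globally critical nodes and balls}\label{cor}
The following can be found with high probability.
\begin{itemize}
\item[(i)] A node that minimizes $\lambda_2(G\setminus\{v\})$ to within a factor $1+\eps$, in time $m(\log(nW)/\eps)^{O(1)}$.
\item[(ii)] A ball that solves the hole-placement problem to within a factor $1+\eps$, in time $m(k\log(nW)/\eps)^{O(1)}$, if $d$ is fixed and every ball of the given radius contains at most $k\le n/2$ nodes.
\item[(iii)] A node whose loss is at least $(1-\eps)\max_v\ell_{\{v\}}$, in time $m(Q\log(nW)/(\eps\gamma))^{O(1)}$, if Assumption~\ref{ass:gap} holds for the singletons and $\max_v\psi_v^2\le Q/n$.
\end{itemize}
\end{corollary}

When few edges fail, the failures need not be listed in advance. The next result is a spectral counterpart of fault-tolerant connectivity labels~\cite{DP}.

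\begin{proposition}\longthmtitle{Evaluation from local labels}\label{prop:labels}
Given $p\ge1$, in time $mp\,(\log(nW)/\eps)^{O(1)}$ one can label each edge with $p\,(\log(nW)/\eps)^{O(1)}$ numbers so that, with high probability, the following holds for all nonempty $S$ with $|S|\le n/2$ and $|E_S|\le p$. From $|S|$ and the labels of $E_S$ alone, $\min\{\lambda_2(G\setminus S),\lambda_2(G)\}$ can be computed to relative error $\eps$ in time $(p\log(nW)/\eps)^{O(1)}$.
\end{proposition}

\section{Examples and lower bounds}\label{sec:ex}

Two examples, both with $\lambda=\lambda_2(G)$, show why Proposition~\ref{prop:factor} has two parts. If $S$ is the center of a star, then $\Delta_S=I-A^{-1}\succeq\frac12I$ on $\one^\perp$, so $\Delta_S$ is far from having small rank.

Next, let $G$ be a long path with unit Fiedler vector $\psi$, and delete a node $v$ near the middle. The squared projection of $\psi$ on the functions that are constant on each remaining piece is close to $8/\pi^2$. Hence $\psi^\top\Delta_{\{v\}}\psi\ge1/4$ for a fixed fraction of the nodes, and $\sum_v\Delta_{\{v\}}$ has norm of order $n$.

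We now turn to limits on what any algorithm can do.

\begin{proposition}\longthmtitle{Lower bounds}\label{prop:hard}
Consider graphs with $W\le n^{O(1)}$.
\begin{itemize}
\item[(i)] If all values $\lambda_2(G\setminus\{v\})$ could be computed to relative error $\eps$ in time $m(\log(n/\eps))^{O(1)}$, then the triangles of any graph with $m$ edges could be counted in time $m(\log m)^{O(1)}$.
\item[(ii)] When $k$ is part of the input, it is NP-hard to compute $\min_{|S|\le k}\lambda_2(G\setminus S)$, even to relative error $n^{-c}$ for a suitable constant $c$.
\end{itemize}
\end{proposition}

Even detecting a triangle is conjectured to need time $m^{1+\Omega(1)}$~\cite{AV}. Under that conjecture, the dependence on $1/\eps$ in Theorem~\ref{thm:main} cannot be made polylogarithmic. Triangles serve a similar purpose for effective resistances in~\cite{DKS}.

\section{Conclusions}\label{sec:con}

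The effect of every node on the algebraic connectivity can be approximated in nearly the time needed to read the network. Critical nodes, and critical holes with few nodes, can thus be identified on the graph itself with a global approximation guarantee.

Our results are theoretical: the exponents have not been optimized, and we report no simulations. Three questions remain open. The first is whether the best \emph{arbitrary} set of $k$ nodes can be approximated in nearly linear time for each fixed $k$. The second is whether the dependence on $k$ can be removed for large holes. The third is how to implement the algorithm efficiently in a distributed way.

\section{Appendix}

\begin{proof}\longthmtitle{Proof of Lemma~\ref{lem:test}}
We work on $\one^\perp$, where $A^{-1}\preceq\frac{1-\eps}{2-\eps}I\preceq(\frac12-\frac\eps4)I$. This gives the bounds on $\Gamma$.

Removing $E_S$ leaves $G\setminus S$ and $|S|$ isolated nodes. With $j=|S|+1$, it follows that
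\[
\sigma_j(A_S^{-1})=\big(1+\lambda_2(G\setminus S)/\lambda\big)^{-1}.
\]
For $t>0$, the operator $A^{-1}+t\Delta_S-\frac12I$ is congruent to $t\Gamma^{1/2}\Delta_S\Gamma^{1/2}-I$. By the law of inertia, $\sigma_j(A^{-1}+t\Delta_S)-\frac12$ has the sign of $t\beta_S-1$.

If $\beta_S\ge1-\delta$, take $t=1/(1-\delta)$. Since $A^{-1}+t\Delta_S\preceq tA_S^{-1}$, we get $\sigma_j(A_S^{-1})\ge(1-\delta)/2$. If $\beta_S\le1+\delta$, take $t=1/(1+\delta)$. Since now $A^{-1}+t\Delta_S\succeq tA_S^{-1}$, we get $\sigma_j(A_S^{-1})\le(1+\delta)/2$. These are the two claims.
\end{proof}

\begin{proof}\longthmtitle{Proof of Lemma~\ref{lem:orth}}
We first describe $H$ on the edges that meet $T$. If an edge has both ends in $T$, its row of $H$ is a row of the identity. Call an edge $e$ a boundary edge if it has one end in $T$ and the other end $u(e)$ in $U$. Orient these edges so that $B_{e,u(e)}=\sqrt{w_e}$, where $w$ denotes the rescaled weights. For boundary edges $e,f$,
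\begin{equation}\label{eq:K}
K_{ef}:=\sqrt{w_ew_f}\,H_{ef}=w_e\delta_{ef}-w_ew_fR_{u(e),u(f)} .
\end{equation}
Give each boundary edge its own terminal in place of its end in $T$, and keep all the other links of $A$ at $U$. Then $K$ is the Schur complement of this network on the new terminals, so $K$ is a network matrix.

Let $x_S\in\real^E$ be supported on $E_S$, and let $x=\sum_{S\in\mathcal A}x_S$. A boundary edge lies in exactly one $E_S$, and a link of $K$ involves at most two boundary edges. An edge inside $T$ lies in at most two of the $E_S$. Applying $(\alpha+\alpha')^2\le2\alpha^2+2\alpha'^2$ to each link and to each edge inside $T$ gives
\[
x^\top Hx\le2\sum_Sx_S^\top Hx_S .
\]
For $g\in\real^V$ and $y=BA^{-1}g$, we deduce
\begin{align*}
\sum_Sy_{E_S}^\top H_S^{-1}y_{E_S}
&=\max_{(x_S)}\Big(2y^\top x-\sum_Sx_S^\top Hx_S\Big)\\
&\le\max_x\big(2y^\top x-\tfrac12x^\top Hx\big)=2y^\top H^{-1}y\le2y^\top C^{-1}y .
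\end{align*}
Finally, $y^\top C^{-1}y=g^\top A^{-1}(L+L^2)A^{-1}g=g^\top LA^{-1}g\le\|g\|^2$. This proves~\eqref{eq:bessel}.

For~\eqref{eq:foster}, let $\Sigma=\Sc(A,T)$ and $\Sigma_S=\Sc(A_S,T)$. Consider the positive definite form $\|u\|^2+\|Bu-x\|^2$, with $u\in\real^V$ and $x$ supported on $E_S$. Minimizing over $u$ gives $C_S$, and minimizing over $x$ gives $A_S$. Minimizing only over $u_U$ leaves a form in $(u_T,x)$ with matrix
\[
\begin{pmatrix}\Sigma&Y^\top\\ Y&H_S\end{pmatrix}
\]
for some $Y$. Therefore $C_S=H_S-Y\Sigma^{-1}Y^\top$ and $\Sigma_S=\Sigma-Y^\top H_S^{-1}Y$. By cyclicity of the trace,
\begin{equation}\label{eq:swap}
\tr(I-H_S^{-1}C_S)=\tr\big(\Sigma^{-1}(\Sigma-\Sigma_S)\big).
\end{equation}

For $a\in T$, let $\mathbf w_a$ be the vector of weights of the edges from $a$ to $U$. Since $A\one=\one$, the conductances of $\Sigma$ are
\[
c_{ab}=w_{ab}+\mathbf w_a^\top R\,\mathbf w_b,\qquad c_a=1+\mathbf w_a^\top R\,\one .
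\]
For $a,b\in T\setminus S$, those of $\Sigma_S$ are given by the same formulas, with $R$ replaced by $R_S=A_S[U]^{-1}$. The matrix $A[U]-A_S[U]$ is diagonal and nonnegative, so $R_S-R=R_S(A[U]-A_S[U])R$ is entrywise nonnegative. Hence every link of $\Sigma$ that avoids $S$ appears in $\Sigma_S$ with at least the same conductance.

It follows that $\Sigma-\Sigma_S$ is bounded above by the sum of the links of $\Sigma$ that meet $S$. Each link meets at most two sets, so $\sum_S(\Sigma-\Sigma_S)\preceq2\Sigma$. Summing~\eqref{eq:swap} and using $\tr(\Sigma^{-1}\Sigma)=|T|$, which is Foster's identity, gives~\eqref{eq:foster}.
\end{proof}

\begin{proof}\longthmtitle{Proof of Proposition~\ref{prop:factor}}
\emph{Step 1: the factors.} We use the divide-and-conquer scheme of~\cite{DKPRS,LZ}. For $\mathcal A\subset\F$, let $E_{\mathcal A}=\bigcup_{S\in\mathcal A}E_S$, let $V_{\mathcal A}$ be the set of ends of these edges, and let $A_{\mathcal A}$ be $A$ with these edges removed. Start with an approximation of $\Sc(A_\F,V_\F)$ from (P2).

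Given an approximation of $\Sc(A_{\mathcal A},V_{\mathcal A})$, split $\mathcal A$ into two halves. For each half $\mathcal A'$, add back the edges of $E_{\mathcal A}\setminus E_{\mathcal A'}$ and apply (P2) with terminals $V_{\mathcal A'}$. The result approximates $\Sc(A_{\mathcal A'},V_{\mathcal A'})$.

There are $O(\log n)$ levels, and on each level $\sum|V_{\mathcal A}|\le4m$. We only add positive semidefinite matrices and take Schur complements, so the errors add up over the levels. With accuracy $\delta/O(\log n)$ per call, we obtain sparse network matrices $\tilde A_S\approx_\delta\Sc(A_S,V_{\{S\}})$ for all $S\in\F$ within the stated time.

Write $\tilde A_S=F_S^\top F_S$, with one row of $F_S$ per link, and set
\[
Z_S=\big[\,I\quad B_S\tilde A_S^{-1}F_S^\top\,\big],\qquad X_S=A^{-1}B_S^\top Z_S .
\]
By~\eqref{eq:wood}, $Z_SZ_S^\top\approx_\delta C_S^{-1}$ and $X_SX_S^\top\approx_\delta\Delta_S$. A product by $[X_S]$ or its transpose needs one solve with $A$ and one with each $\tilde A_S$.

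\emph{Step 2: the projectors.} We proceed in rounds, starting from $\mathcal A=\F$. Apply (P2) to the network in the proof of Lemma~\ref{lem:orth}, which has $O(m)$ links, to approximate the matrix $K$ in~\eqref{eq:K}. The diagonal blocks of the result give matrices $\tilde H_S\approx_{1/2}H_S$ for $S\in\mathcal A$, with $m\cdot$polylog entries in total. Let $J_S=Z_S^\top\tilde H_SZ_S$.

The eigenvalues of $H_S^{-1}C_S$ lie in $(0,1]$, and $|T|\le k|\mathcal A|$. By~\eqref{eq:foster}, at least half of the sets satisfy $\tr(I-H_S^{-1}C_S)\le4k$. For such a set, at most $8k$ eigenvalues of $H_S^{-1}C_S$ are below $1/2$. Therefore $\sigma_{8k+1}(J_S)\le2e^{1/2+\delta}\le6$.

For each $S\in\mathcal A$, run (P3) on $J_S$ with $\rho=8k$, repeating $O(\log n)$ times. Accept a projector $P_S$ if the power method estimates $\|(I-P_S)J_S(I-P_S)\|$ to be at most $12$. With high probability at least half of the sets receive a projector, and every accepted projector satisfies
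\[
\|H_S^{1/2}Z_S(I-P_S)\|^2\le24e^{1/2}\le40,
\quad\text{that is,}\quad Z_S(I-P_S)Z_S^\top\preceq40H_S^{-1}.
\]
By~\eqref{eq:bessel}, the sets accepted in this round contribute at most $80I$ to $\sum_SX_S(I-P_S)X_S^\top$. Remove them from $\mathcal A$ and repeat. There are at most $1+\log_2n$ rounds.
\end{proof}

\begin{proof}\longthmtitle{Proof of Lemma~\ref{lem:prod}}
We may assume $\|y_i\|=1$. Put $a_i=X_iy_i$ and $U_i=X_i(I-P_i)$, so that
\[
M_iy_i=P_iX_i^\top a_i+U_i^\top a_i .
\]
The coordinates of the first term are the inner products $\langle X_ip,X_iy_i\rangle$, where $p$ runs over the given basis. Draw a scaled Gaussian matrix $\Omega$ with $O(\rho\delta^{-2}\log D)$ rows, and form $\Omega X$ with one pass per row. By (P4a), this gives all these inner products to within $\delta/(2\sqrt\rho)$.

For the second term, let $\mathcal I$ be the set of indices not yet treated, and put $\nu_i=\sum_{l\in\mathcal I}\|U_i^\top a_l\|^2$. By~\eqref{eq:hyp},
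\[
\sum_{i\in\mathcal I}\nu_i\le\sum_{l\in\mathcal I}\|a_l\|^2\le|\mathcal I| ,
\]
so $\nu_i\le2$ for at least half of the $i\in\mathcal I$. Draw $N=O(\delta^{-2}\log D)$ independent sign vectors $\xi^r$, and compute
\[
h_i^r=U_i^\top\sum_{l\in\mathcal I}\xi_l^ra_l\qquad(i\in\mathcal I),
\]
with $O(\rho)$ passes for each $r$. By (P4b), $\hat\nu_i=\frac1N\sum_r\|h_i^r\|^2$ is within a factor $2$ of $\nu_i$. Moreover,
\[
\frac1N\sum_r\xi_i^rh_i^r-U_i^\top a_i=\frac1N\sum_r\sum_{l\ne i}\xi_i^r\xi_l^r\,U_i^\top a_l .
\]
For fixed $i$ the signs $\xi_i^r\xi_l^r$ are independent, so by (P4c) the squared norm of this error is $O(\nu_i\log D/N)$.

Accept the estimate $\frac1N\sum_r\xi_i^rh_i^r$ whenever $\hat\nu_i\le4$. An accepted index has $\nu_i\le8$, so its error is at most $\delta/2$. At least half of $\mathcal I$ is accepted, and $O(\log D)$ rounds treat all indices.
\end{proof}

\begin{proof}\longthmtitle{Proof of Proposition~\ref{prop:blocks}}
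Pad each block with zero columns so that it has at least $j$ columns.

\emph{Step 1: a fast approximation of $M=\bigoplus_iM_i$.} With $U_i$ as above,
\[
M_i=U_i^\top U_i+(M_iP_i+P_iM_i-P_iM_iP_i).
\]
Applying Lemma~\ref{lem:prod} to the given bases approximates the bracket, in factored form, for all $i$. Let $\mathcal U=[U_1\cdots U_q]$, and let $\Xi$ multiply each block of coordinates by an independent random sign. Then $\|\mathcal U\|\le1$, and $\Xi\,\mathcal U^\top\mathcal U\,\Xi$ has expectation $\bigoplus_iU_i^\top U_i$.

By (P4d), for any $\delta'>0$ we obtain a fixed symmetric operator $\tilde M$ with $\|\tilde M-M\|\le\delta'$. It can be built and applied in $(\rho\log D/\delta')^{O(1)}$ passes. The error bound survives restriction to any subset of the blocks.

\emph{Step 2: one threshold.} Fix a small $\alpha>0$ and $t\in[5\alpha,1]$. We describe a procedure that \emph{accepts} some of the blocks. Each accepted block comes with a vector whose Rayleigh quotient is at least $t-4\alpha$, and each block with $\|M_i\|\ge t$ is accepted.

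Let $J=\lceil\log_2D\rceil+1$, $h=\alpha/J$ and $t_l=t-\alpha+lh$. In round $l=0,\dots,J-1$, restrict $M$ and $\tilde M$ to the blocks not yet accepted. Let $r_l$ be the number of eigenvalues of the restricted $M$ that are at least $t_l$. We shall ensure $r_{l+1}\le r_l/2$. Then $r_J=0$, as required.

Set $\theta=\alpha/48$, $\zeta=\sqrt{\theta/24}$ and $\eta=\zeta/(2\sqrt D)$. Take a polynomial $f$ of degree $g=O(h^{-2}\log(1/\eta))$ with
\[
0\le f\le1\text{ on }[-1,2],\qquad f\le\eta\text{ on }[-1,t_l+\tfrac h2],\qquad f\ge\tfrac12\text{ on }[t_{l+1},2].
\]
By Hoeffding's inequality, one may take for $f(x)$ the probability that a binomial variable with parameters $g$ and $(x+1)/3$ is at least $g(t_l+\frac34h+1)/3$.

The Chebyshev recurrence gives $\|T_s(K)-T_s(K')\|\le s^2\|K-K'\|$ for symmetric matrices of norm at most $1$. The Chebyshev coefficients of $f$ on $[-1,2]$ are at most $2$ in modulus, so $\|f(\tilde M)-f(M)\|=O(g^3\delta')$. Choose $\delta'\le h/2$ so that this is at most $\zeta/2$.

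In the round, draw $O(\log D)$ standard Gaussian vectors $z$ and compute $y=f(\tilde M)z$. Estimate all Rayleigh quotients $\|X_iy_i\|^2/\|y_i\|^2$ to within $\alpha$, using a fresh Gaussian sketch $\Omega X$. Accept block $i$, with its vector $y_i$, if an estimate is at least $t-3\alpha$. Every accepted vector then has quotient at least $t-4\alpha$.

It remains to prove the halving, for which we may assume $r_l\ge1$. Let $F$ be $f(M)$ multiplied by the spectral projector of $M$ for $[t_l,\infty)$. It is block diagonal and has rank at most $r_l$. Put $\mathcal E=f(\tilde M)-F$, so that $\|\mathcal E\|\le\zeta$. By Weyl's inequality, $\tilde M$ has at most $r_l$ eigenvalues above $t_l+h/2$. Thus $\mathcal E$ is within $\eta$ of a matrix of rank at most $2r_l$, and
\[
\|\mathcal E\|_F^2\le2r_l\zeta^2+D\eta^2\le\theta r_l/8 .
\]
Let $F_i$ and $\mathcal E_i$ be the block rows, and call $i$ \emph{noisy} if $\|\mathcal E_i\|_F^2>\theta\|F_i\|_F^2$. The sum of $\|F_i\|_F^2$ over the noisy blocks is at most $r_l/8$. Each eigenvalue of $M_i$ that is at least $t_{l+1}$ contributes at least $1/4$ to $\|F_i\|_F^2$. The noisy blocks therefore contain at most $r_l/2$ such eigenvalues.

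Now suppose that block $i$ is not noisy and has such an eigenvalue, so $F_i\ne0$. By the Paley--Zygmund inequality, $\|F_iz\|^2\ge\|F_i\|_F^2/2$ with probability at least $1/12$. By Markov's inequality, $\|\mathcal E_iz\|^2\le24\theta\|F_i\|_F^2$ with probability at least $23/24$. Hence, with probability at least $1/24$,
\[
\|\mathcal E_iz\|^2\le\alpha\|F_iz\|^2 .
\]
In that event, $y_i=F_iz+\mathcal E_iz$ has at most a fraction $\alpha$ of its squared norm outside the spectral subspace of $M_i$ for $[t_l,\infty)$. Its Rayleigh quotient is at least $(1-\alpha)t_l\ge t-2\alpha$, and the block is accepted. With high probability this happens for one of the vectors $z$, for every such block. Thus $r_{l+1}\le r_l/2$.

\emph{Step 3: the leading eigenvalues.} Run Step~2 for $t=5\alpha,6\alpha,\dots$, up to $1$. For each block keep the vector accepted at the largest threshold, or any vector if none was accepted. Its Rayleigh quotient is at least $\|M_i\|-5\alpha$.

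Let $\Pi_i$ project onto the orthogonal complement of the vectors found so far in block $i$. Repeat the procedure with $X_i\Pi_i$ in place of $X_i$ and with the corresponding compression of $\tilde M$. The new vector can be taken in the range of $\Pi_i$, since applying $\Pi_i$ does not lower a positive Rayleigh quotient of $\Pi_iM_i\Pi_i$.

After $j$ repetitions, each block has orthonormal vectors with Rayleigh quotients $\mu_1,\dots,\mu_j$. Interlacing gives $\mu_s\ge\sigma_s(M_i)-5\alpha$. Ky Fan's inequality gives $\mu_1+\dots+\mu_s\le\sigma_1(M_i)+\dots+\sigma_s(M_i)$. Together they yield $|\mu_s-\sigma_s(M_i)|\le5j\alpha$. Take $\alpha=\delta/(10j)$, and estimate the $\mu_s$ to within $\delta/2$ by a final sketch.
\end{proof}

\begin{proof}\longthmtitle{Proof of Theorem~\ref{thm:main}}
Each set meets fewer than $kb$ others. Color the sets one at a time, trying random colors out of $2kb$ until one is unused at all nodes of the set. Each try costs $O(k)$ and succeeds with probability at least $1/2$. This splits $\F$ into $2kb$ subfamilies of disjoint sets, and it suffices to treat one of them. Since $b\le n^k$, taking medians of $O(k)$ runs makes the failure probability small enough for a union bound over the subfamilies. We may also assume that $\eps$ is small, and prove a relative error $O(\eps)$.

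Compute $\phi$ as in (P1), and let $\hat\lambda=\phi^\top L(G)\phi$. At most $1/\eps$ sets have $\|\phi_S\|^2>\eps$. Treat each of these directly, by a connectivity test and (P1). For every other set, \eqref{eq:var} gives
\begin{equation}\label{eq:upper}
\lambda_2(G\setminus S)\le\hat\lambda/(1-2\eps).
\end{equation}

Consider the thresholds $\lambda^{(i)}=n^{-2}(1+\eps)^i$, $i\ge0$, that do not exceed $\frac{1-\eps}{1+\eps}\hat\lambda$. There are $O(\eps^{-1}\log(nW))$ of them, and all satisfy the hypothesis of Lemma~\ref{lem:test}. For each threshold apply Proposition~\ref{prop:factor} with $\delta=\eps$.

The columns of $X_S$ lie in $\one^\perp$. There, $\Gamma^{1/2}=\sqrt2(I-2A^{-1})^{-1/2}$ and $\|2A^{-1}\|\le1-\eps/2$. Hence $O(\eps^{-1}\log(nW/\eps))$ terms of the binomial series give $\Gamma^{1/2}$ to the accuracy of Remark~\ref{rem:solve}. After division by $O(\sqrt{\eps^{-1}\log n})$, the blocks $\Gamma^{1/2}X_S$ satisfy~\eqref{eq:hyp} with $\rho=8k$.

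Proposition~\ref{prop:blocks}, with $j=k+1$, now gives numbers $\hat\beta_S$ within $\eps$ of $\sigma_{|S|+1}(X_S^\top\Gamma X_S)$. The latter lies between $e^{-\eps}\beta_S$ and $e^{\eps}\beta_S$. By Lemma~\ref{lem:test},
\[
\hat\beta_S\ge1\Rightarrow\lambda_2(G\setminus S)\le(1+O(\eps))\lambda^{(i)},\qquad
\hat\beta_S<1\Rightarrow\lambda_2(G\setminus S)\ge(1-O(\eps))\lambda^{(i)} .
\]
Let $i$ be the first index with $\hat\beta_S\ge1$. There are three cases.
\begin{itemize}
\item If $i=0$, then $\lambda_2(G\setminus S)<4/n^2$, so $G\setminus S$ is disconnected. Return $0$.
\item If $i>0$, return $\lambda^{(i)}$. The tests at $i-1$ and $i$ give relative error $O(\eps)$.
\item If there is no such index, return $\hat\lambda$. The last test and~\eqref{eq:upper} give relative error $O(\eps)$.
\end{itemize}
The subfamily takes $(k\log(nW)/\eps)^{O(1)}$ passes, each of cost $m(k\log(nW)/\eps)^{O(1)}$.
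\end{proof}

\begin{proof}\longthmtitle{Proof of Theorem~\ref{thm:loss}}
As before, we may assume that the sets are disjoint. Inverse iteration with (P1) computes $\lambda_2(G)$ and $\psi$ to accuracy $(nW/(\eps\gamma))^{-c}$ within the stated time, for any constant $c$. For large $c$, the resulting error in formula~\eqref{eq:loss} below is absorbed by the term $\eps\lambda_2(G)/n$. We therefore treat both as exact. Take $\lambda=\lambda_2(G)$, and measure eigenvalues in this unit.

Let $\eta=c_0\eps\gamma^3$, where $c_0$ is a small constant. Theorem~\ref{thm:main} gives each $\ell_S$ with error at most $\eps\eta(1+|\ell_S|)$. This suffices if the estimate has modulus at least $4\eta$, or if $\|\psi_S\|^2\ge2\eta$. Fix one of the remaining sets, so that
\[
\tau:=|\ell_S|+\|\psi_S\|^2=O(\eta).
\]

Let $Y$ be the restriction of $A_S^{-1}$ to $\one^\perp$. It has the eigenvalue $1$ with multiplicity $|S|$, followed by $s=1/(2-\ell_S)$. By Assumption~\ref{ass:gap}, its other eigenvalues are at most $\frac12-\frac\gamma6$. Write $\Delta_S=XX^\top$ and $a=X^\top\psi$. By~\eqref{eq:var}, the squared projection of $\psi$ on the first eigenspace is at most $2\|\psi_S\|^2$. Hence
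\[
\|a\|^2=\psi^\top Y\psi-\tfrac12\le|s-\tfrac12|+2\|\psi_S\|^2=O(\tau).
\]

Let $\Pi$ project onto $\{\one,\psi\}^\perp$, and let $Y'$ be the compression of $Y$ to that space. With $g=\Pi Xa$, we have $\|g\|\le\|a\|$ and
\[
Y=\begin{pmatrix}\frac12+\|a\|^2&g^\top\\ g&Y'\end{pmatrix}.
\]
This differs from $\frac12\oplus Y'$ by $O(\sqrt\eta)$ in norm. By Weyl's inequality, $\frac12\oplus Y'$ has exactly one eigenvalue within $\gamma/12$ of $\frac12$, so $Y'$ has none. Taking the Schur complement in $Y-sI$ gives
\[
s-\tfrac12=\|a\|^2+g^\top(sI-Y')^{-1}g=\|a\|^2+g^\top(\tfrac12I-Y')^{-1}g+O(\eta\gamma^{-2}\tau).
\]

Let $\Gamma'$ equal $(\frac12I-A^{-1})^{-1}$ on the range of $\Pi$ and zero on its complement. Then $0\preceq\Gamma'\preceq(6/\gamma)I$. For $K=I-X^\top\Gamma'X$, the Woodbury identity gives
\[
K^{-1}=I+X^\top\Pi(\tfrac12I-Y')^{-1}\Pi X .
\]
Thus $K$ and $K^{-1}$ have norm $O(1/\gamma)$. Since $\ell_S=4(s-\frac12)(1+O(\eta))$, we obtain
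\begin{equation}\label{eq:loss}
\ell_S=4a^\top K^{-1}a+O(\eta\gamma^{-2}\tau).
\end{equation}

Take $X_S$ from Proposition~\ref{prop:factor} with $\delta=\eta$. As $X_SX_S^\top\approx_\eta\Delta_S$, the exact factor above may be chosen as $X=X_S(I+O(\eta))$. Using $X_S$ in place of $X$ therefore changes $a^\top K^{-1}a$ by $O(\eta\gamma^{-3}\tau)$, and it preserves the norm bounds on $K$ and $K^{-1}$.

With this replacement, one pass gives the vectors $a$ for all sets. We solve the systems $Kx=a$ together by the iteration
\[
x\leftarrow x+c_1\gamma^2K(a-Kx),
\]
starting from zero, with $c_1$ a small constant. It contracts by a factor $1-\Omega(\gamma^4)$ per step. Lemma~\ref{lem:prod}, applied to the rescaled blocks $\Gamma'^{1/2}X_S$, supplies the products by $K$. Because of the contraction, a relative error $\delta'$ in these products causes a final error $\gamma^{-O(1)}\delta'\|a\|$. Taking $\delta'=\eta\gamma^{O(1)}$ and $O(\gamma^{-4}\log(1/\eta))$ steps gives $a^\top K^{-1}a$ to within $\eta\|a\|^2$. The total error is $O(c_0\eps\tau)\le\eps\tau$.
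\end{proof}

\begin{proof}\longthmtitle{Proof of Corollary~\ref{cor}}
Part (i) is immediate from Theorem~\ref{thm:main}.

For (ii), let $r$ be the radius. By a covering argument, $O(k)$ nodes lie within $2r$ of any node, and they can be found by sorting the nodes into a grid. The sets cut out by balls containing a given node correspond to sign patterns of $O(k)$ quadratic polynomials in the $d$ coordinates of the center. There are $k^{O(1)}$ such patterns, and they can be listed, with a center for each, in time $k^{O(1)}$~\cite{BPR}. After removing duplicates, apply Theorem~\ref{thm:main} with $b=k^{O(1)}$.

For (iii), use the restriction of $\psi$ as a test vector on each $G\setminus\{v\}$. The energies sum to $(n-2)\lambda_2(G)$, and the variances~\eqref{eq:var} sum to $n(n-2)/(n-1)$. Hence some node has $\lambda_2(G\setminus\{v\})\le\frac{n-1}n\lambda_2(G)$, so the largest loss satisfies $\ell^*\ge\lambda_2(G)/n$. Theorem~\ref{thm:loss} with accuracy $\eps'=\eps/(6Q)$ has error at most $\eps'|\ell_{\{v\}}|+2Q\eps'\ell^*$ at each node. The node with the largest estimate therefore has loss at least $(1-\eps)\ell^*$.
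\end{proof}

\begin{proof}\longthmtitle{Proof of Proposition~\ref{prop:labels}}
Use the thresholds from the proof of Theorem~\ref{thm:main}. By~\eqref{eq:wood}, $\beta_S$ is the $(|S|+1)$th largest min-max value of
\[
\frac{\|\Gamma^{1/2}A^{-1}B^\top x\|^2}{x^\top Cx}
=\frac{\|\Gamma^{1/2}A^{-1}B^\top x\|^2}{\|Cx\|^2+\|A^{-1}B^\top x\|^2}
\]
over $x$ supported on $E_S$. The equality holds because $x^\top Cx$ is the minimum of $\|u\|^2+\|Bu-x\|^2$, attained at $u=A^{-1}B^\top x$.

Multiply each of the three matrices on the right-hand side by a scaled Gaussian matrix with $O(p\eps^{-2}\log m)$ rows. By (P4a) and a union bound over at most $m^p$ supports, each of the three squared norms is preserved to within $1\pm\eps$, for all $x$ with at most $p$ nonzero entries.

Label an edge with its columns in the sketched matrices, for all thresholds, together with the thresholds and $\hat\lambda$. The labels of $E_S$ then give every $\beta_S$ to relative error $O(\eps)$, through an eigenvalue problem of order at most $p$. Apply the three cases in the proof of Theorem~\ref{thm:main}. In the last case $\lambda_2(G\setminus S)\ge(1-O(\eps))\hat\lambda$, so $\hat\lambda$ approximates $\min\{\lambda_2(G\setminus S),\lambda_2(G)\}$.
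\end{proof}

\begin{proof}\longthmtitle{Proof of Proposition~\ref{prop:hard}}
Both constructions use unit weights and weights of order $\delta$, where $\delta$ is a sufficiently small inverse polynomial. A rescaling puts the weights in $[1,n^{O(1)}]$.

(i) Let $G_0$ have $h$ vertices, none isolated, with degrees $d_i$, and let $t_i$ count the triangles at $i$. Give its edges weight $\delta$. Add a node $o$ and, for each vertex $i$, a relay $r_i$ joined to $i$ and to $o$ with weight $1$.

The Laplacian of $G\setminus\{r_i\}$ is $L_0+\delta L_1$. Here $L_1$ comes from $G_0$, and $L_0$ describes the isolated node $i$ and a tree with $h-1$ legs of length two. On $\one^\perp$, the kernel of $L_0$ is spanned by the unit vector $\chi=\alpha(e_i-\one/2h)$, where $\alpha^2=2h/(2h-1)$. The other eigenvalues of $L_0$ are at least $n^{-2}$. With the pseudoinverse $L_0^+$, put $\mu=\chi^\top L_1\chi=\alpha^2d_i$ and $y=L_0^+L_1\chi$. Third-order perturbation theory gives
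\[
\lambda_2(G\setminus\{r_i\})=\delta\mu-\delta^2y^\top L_0y+\delta^3\big(y^\top L_1y-\mu\|y\|^2\big)+O(\delta^4n^{O(1)}).
\]

By the symmetry of the tree, $y^\top L_0y$ and $\|y\|^2$ are explicit functions of $h$ and $d_i$. On the vertices of $G_0$, the vector $y$ vanishes at $i$, takes an explicit value $y_*$ at the neighbors of $i$, and equals $y_*+2\alpha$ elsewhere. Hence
\[
y^\top L_1y=d_iy_*^2+4\alpha^2\Big(\sum_{j\sim i}(d_j-1)-2t_i\Big).
\]
All terms other than $t_i$ can be computed for all $i$ in linear time. The values $\lambda_2(G\setminus\{r_i\})$, to relative error $\delta^3$, therefore determine all the integers $t_i$.

(ii) It is NP-hard to decide whether an $r$-regular graph $G_0$ on $h$ vertices has a clique of size $k$, where $2\le k\le r+1$. This follows by complementation from the hardness of independent set in cubic graphs~\cite{GJ}. Replace each vertex by two twins, and join the twins of adjacent vertices with weight $\delta/2$. Give each vertex a relay joined to its two twins. Add a clique of $100h^3$ nodes, joined to all relays. All these further edges have weight $1$.

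Let $|S|\le k$. Let $\mathcal X$ be the set of vertices whose relay lies in $S$, let $\mathcal Y$ be the set of twins in $S$, and let $\mathcal I$ be the set of surviving twins of $\mathcal X$. The unit edges connect all surviving nodes outside $\mathcal I$. If $\mathcal I$ is empty, then $\lambda_2(G\setminus S)\ge n^{-2}>\delta r$. Otherwise, first-order perturbation theory gives
\[
\lambda_2(G\setminus S)=\delta\,(r-\varrho)(1+\vartheta)+O(\delta^2n^{O(1)}),\qquad0\le\vartheta\le4k/n .
\]
Here $\varrho$ is the largest eigenvalue of a nonnegative symmetric matrix on $\mathcal I$. Its off-diagonal entries are $\frac12$ for adjacent twins, and its diagonal entries are half the numbers of neighbors in $\mathcal Y$.

The row sums are at most $|\mathcal X|-1+|\mathcal Y|/2$, so $\varrho\le k-\frac32$ when $|\mathcal X|<k$. When $|\mathcal X|=k$, the set $\mathcal Y$ is empty and $\varrho$ is the largest adjacency eigenvalue of the subgraph induced on $\mathcal X$. It equals $k-1$ for a clique. Otherwise, the bound $\varrho^2\le2e(1-1/k)$ for graphs with $k$ vertices and $e$ edges gives $\varrho\le k-1-1/k$.

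Since $r\vartheta\le1/(25k)$, the minimum of $\lambda_2(G\setminus S)/\delta$ is at most $r-k+1+\frac1{4k}$ if $G_0$ has a clique of size $k$. It is at least $r-k+1+\frac3{4k}$ otherwise.
\end{proof}

\end{document}
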